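\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Test}{\mathrm{Test}}

\begin{document}

\title{Computing the Minimum-Time Interception by a Linear Plant with Polynomial Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study minimum-time interception on a bounded horizon by a linear plant with $m$ inputs, each confined to a Euclidean ball. The target is generated by a linear differential equation, all coefficients are polynomial in time, and capture is decided by $d$ output coordinates. We propose a fixed-point iteration that separates the target from the reachable set by a hyperplane whose normal is a polynomial in time. It never passes the optimal time, and it either excludes interception or stops where the miss distance exceeds the capture radius by less than $\eps$. One step takes time polynomial in the length of the data, in $\log(1/\eps)$, and in the product of the horizon and the norms of the state matrices. For fixed $d$, the worst-case number of steps is polynomial in the same quantities, with no normality or transversality assumption. It grows with $m$ at most as $m^d$, and on some instances at least as $m^{d-1}$, up to logarithmic factors. When $d$ is not fixed, the problem is NP-hard even for a double integrator and a uniformly moving target.
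\end{abstract}

\section{Introduction}

A target with a known trajectory can first be intercepted when its distance to the reachable set of the plant drops to the capture radius. This distance need not be monotone in time, so bisection and Newton's method may miss the first opportunity. Buzikov~\cite{Buzikov} gave a fixed-point iteration that never misses it, and showed that its step is the longest one justified by the current position and the speed bound of the target. That method needs an efficiently computable distance to the reachable set. It can also take of order $1/\eps$ steps to reach a tolerance $\eps$, which is exponential in the number of requested digits.

For linear plants the problem goes back to Neustadt~\cite{Neustadt}, Eaton~\cite{Eaton}, and Barr and Gilbert~\cite{BarrGilbert}. Their methods choose a support vector of the convex reachable set and advance time while the corresponding hyperplane separates. Buzikov and Mayer~\cite{BuzikovMayer} survey this literature and add a new convergent algorithm for moving targets. We know of no worst-case bound polynomial in $\log(1/\eps)$ for these methods with a moving target. The difficulty is that the target may follow the boundary of the capture region for a long time, or nearly touch it very often.

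Here we let the support vector be a polynomial in time, of logarithmic degree. The search for it is still a convex problem. We treat linear plants with $m$ inputs confined to Euclidean balls, and targets generated by linear differential equations, with polynomial coefficients and a horizon scaled to one. This covers box constraints and the isotropic rocket, as well as polynomial, circular and Lissajous targets. Let $d$ be the number of coordinates that matter for capture. The parameter $N$, defined in~\eqref{eq:N}, is the sum of $\log(1/\eps)$, a bound on the norms of the state matrices, the degree of the coefficients, and the logarithm of a bound on the other data. We prove the following.
\begin{enumerate}
\item Each step takes time polynomial in $N$ and the length of the data, with an exponent independent of all dimensions (Theorem~\ref{th:alg}).
\item There are at most $m^dN^{c(d)}$ steps, where $c(d)$ depends only on $d$ (Theorem~\ref{th:main}). This is the main result. For fixed $d$, in particular in the plane and in space, the running time is polynomial whatever the order of the plant.
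\item The exponent of $m$ in this bound cannot be less than $d-1$ (Theorem~\ref{th:lower}). For variable $d$ the problem is NP-hard. Under the Exponential Time Hypothesis (ETH), the exponent in the running time of any algorithm must grow at least linearly with $d$ (Theorem~\ref{th:hard}).
\item After a random translation of the target, the expected number of steps is at most linear in $d$ and in $\log(1/\eps)$, for a given speed bound and size of the translation (Theorem~\ref{th:random}).
\end{enumerate}
These results are consistent with the optimality statement of~\cite{Buzikov}, since we use the equation of the target as well as its speed bound.

Several ingredients have precedents. Hyperplanes that depend polynomially on time certify robot motions in~\cite{Amice}, and polynomial solutions of time-varying convex programs are studied in~\cite{Ahmadi}. Our main task is to bound how many polynomial pieces are needed for reachable sets. The subdivision in Lemma~\ref{lem:one} follows Yomdin~\cite{Yomdin}; see~\cite{BN} for parametrizations in several variables and~\cite{KN} for computation with piecewise polynomials in one variable. Lemma~\ref{lem:thom} is a quantitative complex analogue of Thom's lemma. The lower bounds draw on zonotopes with large planar sections~\cite{RWZ} and on the hardness of quadratic programming with one concave direction~\cite{PV}.

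Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} constructs the iteration and counts its steps. Section~\ref{sec:examples} gives three examples, two of which yield the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

Time is scaled so that $t\in[0,1]$, and $|\cdot|$ is the Euclidean norm. The plant is
\begin{equation}
\dot x=A(t)x+\sum_{i=1}^mB_i(t)u_i,\quad x(0)=x_0,\quad y=C(t)x\in\R^d,\quad |u_i(t)|\le1 .
\end{equation}
The inputs $u_i$ are measurable and may have any dimensions. The target is
\begin{equation}
y_T=C_T(t)x_T\in\R^d,\qquad \dot x_T=A_T(t)x_T .
\end{equation}
The entries of all matrices are polynomials of degree at most $\nu$, given by lists of rational coefficients. The initial states, the capture radius $\ell\ge0$ and the tolerance $\eps\in(0,1)$ are rational. Known forces, such as gravity, can be included as extra states.

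Let $\mathcal R(t)\subset\R^d$ be the convex compact set of outputs reachable at time $t$. Following~\cite{Buzikov}, define the miss distance and the minimal interception time by
\[
g(t)=\operatorname{dist}(y_T(t),\mathcal R(t)),\qquad T^*=\min\{t\in[0,1]:g(t)\le\ell\},
\]
with $T^*=+\infty$ if the set is empty.

\begin{definition}\label{def:problem}
An algorithm \emph{solves the interception problem} if it either correctly reports $T^*=+\infty$ or returns a rational $\hat t\in[0,1]$ with
\[
\hat t\le T^*,\qquad g(\hat t)<\ell+\eps .
\]
\end{definition}

This is the guarantee of the algorithm of~\cite{Buzikov}, written with an absolute tolerance. The tolerance concerns distance, and we claim no uniform bound on $T^*-\hat t$. If $T^*$ is finite, continuity of $g$ gives $\hat t\to T^*$ as $\eps\to0$.

The data include two integers. The first, $\Lambda\ge1$, bounds $\|A(t)\|$ and $\|A_T(t)\|$ on $[0,1]$; in unscaled time it is proportional to the horizon. The second, $\Gamma\ge2$, bounds $m$, $\ell$, all dimensions, and the norms of the other matrices and of the initial states. Put
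\begin{equation}\label{eq:N}
N=\Lambda+\nu+\lceil\log_2(\Gamma/\eps)\rceil,\qquad L=N+\text{(bit length of the data)} .
\end{equation}
Running time is measured in bit operations.

\section{Interception by Polynomial Separators}\label{sec:main}

Let $\Phi$ be the transition matrix of $A$, and set
\[
b(t)=y_T(t)-C(t)\Phi(t,0)x_0,\qquad G_i(t,s)=tC(t)\Phi(t,ts)B_i(ts).
\]
Then $y_T(t)-y(t)=b(t)-\sum_i\int_0^1G_i(t,s)u_i(ts)\dd s$. Expressing the distance to $\mathcal R(t)$ through its support function gives
\begin{equation}\label{eq:F}
g(t)=\max_{|p|\le1}F(t,p),\qquad
F(t,p)=p\cdot b(t)-\sum_{i=1}^m\int_0^1|G_i(t,s)^\top p|\dd s .
\end{equation}
The function $F$ is concave and positively homogeneous in $p$. For $|p|\le1$, any bound on $|\dot y|+|\dot y_T|$ is a Lipschitz constant of $F(\cdot,p)$. Positions and speeds are at most $2^{O(N)}$ by the inequalities of Gr\"onwall and Markov. We can therefore fix $V=2^{O(N)}$ such that $F$ and $(\ell+1)|p|$ are $V$-Lipschitz on $[0,1]\times[-1,1]^d$ in the maximum norm. We also fix a negative power of two $h=2^{-O(N)}$ with
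\begin{equation}\label{eq:h}
Vh\le\eps/16 .
\end{equation}

\begin{lemma}\label{lem:taylor}
For $J\ge1$, the functions $b$ and $G_i$ can be approximated within $2^{-J}$, for $t,s\in[0,1]$, by polynomials with dyadic coefficients whose degrees and bit lengths are $(N+J)^{O(1)}$. These can be computed in time $(L+J)^{O(1)}$.
\end{lemma}
\begin{proof}
The $j$th term of the Peano--Baker series for $\Phi$ is a polynomial of degree at most $j(\nu+1)$, with norm at most $\Lambda^j/j!$. The same holds for the target. It suffices to compute $O(N+J)$ terms exactly. A polynomial of degree $D$ bounded by $2^{O(N)}$ on the unit square has coefficients at most $2^{O(N+D)}$, so rounding gives the stated bit lengths.\qed
\end{proof}

We also need a piecewise polynomial square root. Let $\phi_J=0$ on $[0,4^{-J}]$. On $(2^{j-1},2^j]$, $-2J<j\le2J$, let $\phi_J$ be a Taylor polynomial of the square root at $2^j$, with rounded coefficients. Degree $O(J)$ and dyadic coefficients of $J^{O(1)}$ bits suffice for
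\begin{equation}\label{eq:sqrt}
|\phi_J(q)-\sqrt q|\le2^{-J},\qquad 0\le q\le4^J .
\end{equation}

\subsection{Lower Estimators}

\begin{lemma}\label{lem:one}
Let $P(t,z)$ be a nonzero real polynomial of degree at most $D$, and let $D,J\ge1$. Then $[0,1]$ can be divided into $O(D^2J)$ dyadic intervals, each of which has length at most $2^{-J}$ or is \emph{regular} in the following sense. Over a regular interval, the real zeros of $P$ with $|z|\le1$ lie on disjoint graphs of real analytic roots. For every $K$, each of these roots is within $C_04^{-K}$ of a polynomial of degree at most $K$, where $C_0\ge1$ is an absolute constant. If $P$ has rational coefficients, the division can be computed in time polynomial in $D$, $J$ and their bit length.
\end{lemma}
\begin{proof}
Multiply $P$ by $z$, and remove repeated factors and the factors $z\pm2$. The polynomial $\operatorname{Res}_z(P,\partial_zP)\,P(t,2)\,P(t,-2)$ is then nonzero. Let $\Sigma$ be the set of its $O(D^2)$ complex zeros. Call an interval of length $\lambda$ regular if the concentric complex disc of radius $4\lambda$ misses $\Sigma$. Starting from $[0,1]$, halve every irregular interval longer than $2^{-J}$. There are $O(|\Sigma|)$ irregular intervals of each length, which gives the count. Regularity is a semialgebraic question in two real variables and can be decided in polynomial time.

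In the disc of a regular interval, the roots of $P(t,\cdot)$ are distinct holomorphic functions that omit the values $\pm2$. A root that is real at one point of the interval is real throughout, since otherwise it would meet its conjugate. If it also has modulus at most one at a point of the interval, Schottky's theorem bounds it by an absolute constant in the disc of radius $2\lambda$. Cauchy's estimates give the required accuracy of its Taylor polynomial at the midpoint.\qed
\end{proof}

From now on we fix $K=O(N)$ such that
\begin{equation}\label{eq:K}
C_04^{-K}\le h/(2d).
\end{equation}

\begin{definition}
A \emph{separator with margin $\mu>0$} on an interval $I\subset[0,1]$ is a polynomial map $p:\R\to\R^d$ of degree at most $K$ such that
\[
|p(t)|\le1,\qquad F(t,p(t))\ge\ell+\mu\qquad\text{for all }t\in I .
\]
\end{definition}

By~\eqref{eq:F}, a separator excludes interception on $I$. Thus, if $t\le T^*$ and $[t,t']$ has a separator, then $t'$ is a new lower estimate of $T^*$.

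\begin{lemma}\label{lem:test}
Let $t\le t'$ be multiples of $h$ in $[0,1]$, and let $\mu\in\{\eps/2,\eps/16\}$. There is a procedure $\Test(t,t',\mu)$ that runs in time $L^{O(1)}$ with the following property. If it accepts, $[t,t']$ has a separator with margin $\mu$. If it rejects, $[t,t']$ has no separator with margin $2\mu$.
\end{lemma}
\begin{proof}
Write $p_c(\tau)=\sum_{j=0}^Kc_j\tau^j$ with $c_j\in\R^d$, and put
\[
\mathcal K=\Big\{c:\max_{\tau\in[0,1]}|p_c(\tau)|\le1\Big\},\qquad
\Psi(c)=\min_{\tau\in[0,1]}F\big(t+(t'-t)\tau,p_c(\tau)\big).
\]
It suffices to compute $\max_{\mathcal K}\Psi$ within $\mu/4$ and to accept if the result is at least $\ell+3\mu/2$.

The convex set $\mathcal K$ lies between the balls of radii $1/(K+1)$ and $2^{O(K)}$ about zero. Membership in it is a univariate polynomial inequality and is decidable in polynomial time. The function $\Psi$ is concave and $2^{O(N)}$-Lipschitz. The ellipsoid method solves the weak minimization problem for a convex function over a centered convex body in polynomial time, given membership tests and approximate function values~\cite[Theorem~4.3.13]{GLS}. By the Lipschitz bound and the inner ball, this gives the maximum with the required accuracy. It remains to evaluate $\Psi(c)$ within $2^{-J}$ in time polynomial in $L$, $J$ and the bit length of $c$. All auxiliary precisions below have polynomially many digits.

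Replace $b$ and $G_i$ by polynomials using Lemma~\ref{lem:taylor}. The integrands become $\sqrt{q_i(\tau,s)}$ with polynomials $q_i\ge0$. Replace the square root by a function $\phi$ from~\eqref{eq:sqrt}. Apply Lemma~\ref{lem:one} to the product of $s$, $s-1$, and all nonzero polynomials $q_i-2^j$, where $2^j$ runs over the breakpoints of $\phi$.

Over a regular interval, the roots in $[0,1]$ are $0=z_0<z_1(\tau)<\dots<z_r=1$. Between consecutive roots, $\sum_i\phi(q_i)$ is one polynomial, which is identified at a sample point. Its integral is therefore a sum of values of known polynomials at the points $(\tau,z_j(\tau))$. Interpolate $z_j$ at $K'+1$ equally spaced nodes, computing the values by real root isolation. The Lebesgue constant is at most $2^{K'}$, so the error is $O(2^{-K'})$. Substitution gives a polynomial approximation of the function being minimized.

On the remaining intervals, which we make sufficiently short, the function is nearly constant by the Lipschitz bound. One value is computed by root isolation in the same way. Minimizing the resulting univariate polynomials gives $\Psi(c)$.\qed
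\end{proof}

\subsection{Iterative Algorithm}

Algorithm~\ref{alg} uses bisection to advance about as far as one separator allows. A \emph{step} is one pass through its outer loop.

\begin{algorithm}
\caption{Interception by polynomial separators}\label{alg}
\begin{algorithmic}
\State $t\gets0$
\While{$\Test(t,t,\eps/2)$ accepts}
  \State \textbf{if} $\Test(t,1,\eps/16)$ accepts \textbf{then return} ``$T^*=+\infty$''
  \State $t_-\gets t+h$, \ $t_+\gets1$
  \While{$t_+-t_->h$}
    \State $t'\gets$ a multiple of $h$ nearest to $(t_-+t_+)/2$
    \State \textbf{if} $\Test(t,t',\eps/16)$ accepts \textbf{then} $t_-\gets t'$ \textbf{else} $t_+\gets t'$
  \EndWhile
  \State $t\gets t_-$
\EndWhile
\State \textbf{return} $\hat t=t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
For the plants and targets of Section~\ref{sec:problem}, Algorithm~\ref{alg} solves the interception problem, and each step takes time $L^{O(1)}$ with an absolute exponent. If the set
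\[
\mathcal E=\{t\in[0,1]:g(t)\ge\ell+\eps/2\}
\]
is covered by $n$ intervals that have separators with margin $\eps/8$, then there are at most $2n$ steps. If a time $\hat t$ is returned, a formula for an admissible control with $|y(\hat t)-y_T(\hat t)|<\ell+2\eps$ can be found in time $L^{O(1)}$.
\end{theorem}
\begin{proof}
Let $t_0=0,t_1,\dots$ be the iterates. A step starts only at a point $t_j\in\mathcal E$. By~\eqref{eq:h}, a maximizer of $F(t_j,\cdot)$ in the unit ball is then a constant separator with margin $\eps/8$ on $[t_j,t_j+h]$. Hence a step that produces $t_{j+1}$ has three properties:
\begin{enumerate}
\item $t_j+h\le t_{j+1}<1$;
\item $[t_j,t_{j+1}]$ has a separator with margin $\eps/16$;
\item $[t_j,t_{j+1}+h]$ has no separator with margin $\eps/8$.
\end{enumerate}
The first gives termination. The second shows that all iterates are at most $T^*$ and that a report of $T^*=+\infty$ is correct. Rejection by the outer test means $g(\hat t)<\ell+\eps$. The first and third properties show that $t_j$ and $t_{j+2}$ cannot lie in the same covering interval, which gives the bound $2n$. Each step makes $O(N)$ tests.

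To find the control, fix $t=\hat t>0$ and let $\mu=\eps^2/(4m)$. For $p\in\R^d$ put
\[
u_i^p(ts)=\frac{G_i(t,s)^\top p}{\max\{\mu,|G_i(t,s)^\top p|\}},
\]
and let $r(p)=y_T(t)-y(t)$ be the resulting miss vector. The strongly convex function
\[
\tfrac12|p|^2-p\cdot b(t)+\sum_i\int_0^1\max_{|u|\le1}\big(p\cdot G_i(t,s)u-\tfrac\mu2|u|^2\big)\dd s
\]
has gradient $p-r(p)$, since the maxima are attained at $u_i^p$. Its minimizer satisfies $p^*=r(p^*)$. If $r$ is the miss vector of any admissible control, maximality gives $p^*\cdot(r-p^*)\ge-\mu m/2$. Thus $|r|^2\ge|p^*|^2-\mu m$, and $|r(p^*)|\le g(t)+\eps/2$.

The map $r(\cdot)$ is $2^{O(N)}$-Lipschitz, so it suffices to find $p^*$ within $2^{-O(N)}$. With $q=|G_i^\top p|^2$, the integrand equals $q/(2\mu)$ for $q\le\mu^2$ and $\sqrt q-\mu/2$ otherwise. The function can therefore be evaluated, and minimized over a ball of radius $\ell+2$, as in Lemma~\ref{lem:test}.\qed
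\end{proof}

\subsection{The Number of Steps}\label{sec:steps}

We now construct a short cover of $\mathcal E$. The construction serves only the analysis and is not performed by the algorithm. Lemma~\ref{lem:one} cannot be applied directly to the maximizer in~\eqref{eq:F}. Even for scalar inputs and polynomial $G_i$, the function $F$ is a sum over many switching times, and its algebraic degree may be exponential in their number. We first replace it by a piecewise polynomial of low degree.

Until the end of the proof of Theorem~\ref{th:main}, constants in $O(\cdot)$ may depend on $d$. We use two standard facts about $M$ real polynomials of degree at most $D$ in $k=O(1)$ variables~\cite[Chapters~5, 7 and~11]{BPR}.
\begin{itemize}
\item[(A)] They realize $O((MD)^k)$ sign vectors.
\item[(B)] They have constant signs on the cells of a cylindrical decomposition of $\R^k$ with $(MD)^{O(1)}$ cells. The cells are graphs of continuous functions, and bands bounded by such graphs, over the cells of a cylindrical decomposition of $\R^{k-1}$. All these cells are described by sign conditions on $(MD)^{O(1)}$ polynomials of degree $(MD)^{O(1)}$. The same bounds hold for the result of eliminating quantifiers from a formula in these polynomials.
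\end{itemize}
A cell, and its slice at a fixed value of the first coordinate, are connected.

\begin{lemma}\label{lem:thom}
Let $z\ne w$ be roots of a complex polynomial $P$ of degree $D$. For some $k\in\{1,\dots,D-1\}$,
\[
|P^{(k)}(w)-P^{(k)}(z)|\ge\tfrac14\max\big\{|P^{(k)}(z)|,\ |P'(z)|\,|w-z|^{1-k}\big\}.
\]
\end{lemma}
\begin{proof}
Put $\mu_j=|P^{(j)}(z)|\,|w-z|^j$. Since $\mu_0=0$, the largest of these numbers is $\mu_{k+1}>0$ for some $0\le k<D$. Taylor's formula for $P^{(k)}$ gives
\[
|w-z|^k\,|P^{(k)}(w)-P^{(k)}(z)|\ge\mu_{k+1}-\sum_{j\ge2}\frac{\mu_{k+j}}{j!}\ge(3-\mathrm e)\mu_{k+1}>\frac{\mu_{k+1}}4 .
\]
This excludes $k=0$, because $P(w)=P(z)$. Finally, $\mu_{k+1}\ge\max\{\mu_k,\mu_1\}$.\qed
\end{proof}

Thus a root is identified by the orders of magnitude and first few digits of the derivatives at it. The next lemma turns this coarse information into an accurate formula.

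\begin{lemma}\label{lem:roots}
Let $P(a,s)$, $a\in\R^d$, be an integer polynomial whose degree and coefficient bit lengths are at most $J$, and let $D=\deg_sP\ge2$. Put $\Delta=\operatorname{Res}_s(P,\partial_sP)$. There is a list of $J^{O(1)}$ polynomials $Z(a)$ of degree $J^{O(1)}$ with the following property. If $a\in[-1,1]^d$ and $|\Delta(a)|\ge2^{-J}$, then every root $z\in[0,1]$ of $P(a,\cdot)$ is within $2^{-J}$ of $Z(a)$ for some $Z$ in the list.
\end{lemma}
\begin{proof}
Consider such a pair $(a,z)$. Derivatives are taken in $s$. Let $\lambda(a)$ be the leading coefficient of $P$. Up to sign, $\Delta$ is $\lambda$ times the discriminant, so $|\lambda(a)|\ge2^{-J^{O(1)}}$. Hence the complex roots $w_1,\dots,w_D$ are at most $2^{J^{O(1)}}$ in modulus. The identity
\[
\Delta=\pm\lambda^{2D-1}\prod_{i<j}(w_i-w_j)^2
\]
then shows that they are at least $2^{-J^{O(1)}}$ apart. Write $v(w)=(1,w,\dots,w^{D-1})^\top$. There is a number $\Xi=2^{J^{O(1)}}$, independent of $(a,z)$, that bounds the roots, the values $|P^{(k)}(a,z)|$, and the norm of the inverse of the matrix with columns $v(w_i)$. We can also require $|P'(a,z)|\,|w-z|^{1-k}\ge1/\Xi$ for all roots $w\ne z$ and $1\le k<D$.

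Divide a neighborhood of $[-\Xi,\Xi]$ into $J^{O(1)}$ intervals by the points $0$ and $\pm(17/16)^j/(16\Xi)$, $j\ge0$. An interval containing $x$ has length at most $\max\{|x|,1/\Xi\}/16$. Let $I_k$ be the leftmost interval containing $P^{(k)}(a,z)$. The pattern $(I_1,\dots,I_{D-1})$ is determined by the signs of $J^{O(1)}$ polynomials at $(a,z)\in\R^{d+1}$. By~(A), only $J^{O(1)}$ patterns occur.

Fix a pattern. Let $c_k$ be the midpoint of $I_k$, and put $R_k(s)=(P^{(k)}(a,s)-c_k)/|I_k|$. If $(a,z)$ has this pattern, then $|R_k(z)|\le1/2$ for all $k$. By Lemma~\ref{lem:thom}, every other root $w$ satisfies $|R_k(w)|\ge4-1/2>2$ for some $k$.

Let $S$ be the companion matrix of $P(a,\cdot)$, so that $Sv(w)=wv(w)$ for each root. For an integer $n\ge1$, let $\zeta=(1,\zeta_1,\dots,\zeta_{D-1})^\top$ minimize
\[
|\zeta|^2+\sum_{k=1}^{D-1}|R_k(S)^n\zeta|^2
\]
among real vectors with first coordinate one. Comparison with $v(z)$ shows that the minimum is at most $D^2$. Expand $\zeta=\sum_w\alpha_wv(w)$. Then
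\[
R_k(S)^n\zeta=\sum_w\alpha_wR_k(w)^nv(w),
\]
and so $|\alpha_w|\le2^{-n}\Xi D$ for $w\ne z$. Since $\sum_w\alpha_w=1$,
\[
|\zeta_1-z|=\Big|\sum_{w\ne z}\alpha_w(w-z)\Big|\le2^{1-n}\Xi^2D^2\le2^{-J-1}
\]
for a suitable $n=J^{O(1)}$.

The normal equations for $\zeta_1,\dots,\zeta_{D-1}$ have a matrix that dominates the identity, so its determinant is at least one. Their entries are polynomials in $a$ divided by powers of $\lambda$. Apply Cramer's rule and clear denominators by an even power of $\lambda$. This gives $\zeta_1=U(a)/W(a)$, where $U$ and $W$ depend only on the pattern, have degree $J^{O(1)}$, and satisfy $2^{-J^{O(1)}}\le W(a)\le2^{J^{O(1)}}$ at the points considered. For one of $J^{O(1)}$ integers $i$ we have $2^{i-1}\le W(a)\le2^i$. Then
\[
Z=2^{-i}U\sum_{j=0}^{J+1}(1-2^{-i}W)^j
\]
differs from $\zeta_1$ at $a$ by at most $2^{-J-2}|\zeta_1|\le2^{-J-1}$. List these polynomials for all patterns and all $i$.\qed
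\end{proof}

For a finite family $\mathcal T$ of polynomials, a \emph{strict sign set} is a set of the form $\{a:\sigma_ff(a)>0\text{ for all }f\in\mathcal T\}$ with $\sigma\in\{-1,1\}^{\mathcal T}$.

\begin{lemma}\label{lem:integral}
Let $J\ge2$, and let $q(a,s)\ge0$ be a polynomial on $\R^d\times\R$ of degree at most $J$, with coefficients in $2^{-J}\mathbb Z\cap[-2^J,2^J]$. There is a family $\mathcal T$ of $J^{O(1)}$ nonzero polynomials in $a$, of degree $J^{O(1)}$, with the following property. Apart from a set of measure at most $2^{-J}$, the cube $[-1,1]^d$ is a union of strict sign sets on each of which $\int_0^1\sqrt{q(a,s)}\dd s$ is within $2^{-J}$ of a polynomial of degree $J^{O(1)}$.
\end{lemma}
\begin{proof}
Choose $\phi$ from~\eqref{eq:sqrt} with error at most $2^{-J-1}$ on the range of $q$ over $[-1,1]^d\times[0,1]$. Multiply $s(s-1)$ by all nonzero polynomials $q-2^j$ corresponding to its breakpoints, and clear denominators. Let $P\in\mathbb Z[a,s]$ be the product of the distinct irreducible factors. Its degree and bit lengths are $J^{O(1)}$, because the height of a factor exceeds the height of the product by at most a factor exponential in the degree (Gelfond's inequality~\cite[Section~1.6]{BG}). The resultant $\Delta$ of $P$ and $\partial_sP$ is a nonzero integer polynomial, so its maximum modulus on the cube is at least $2^{-J^{O(1)}}$.

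The Remez inequality of~\cite{Remez} states that, for a subset $Y$ of the cube of positive measure,
\[
\max_{[-1,1]^d}|\Delta|\le\big(4d\,2^d/\operatorname{vol}Y\big)^{\deg\Delta}\sup_Y|\Delta| .
\]
Hence, for a sufficiently large $J'=J^{O(1)}$, the part of the cube where $|\Delta|<2^{-J'}$ has measure at most $2^{-J}$. Apply Lemma~\ref{lem:roots} with parameter $J'$. Then apply~(B) to the polynomials
\[
P,\quad s,\quad s-1,\quad 1\pm a_i,\quad \Delta\pm2^{-J'},\quad s-Z(a)\pm2^{-J'},
\]
where $Z$ runs over the list. Let $\mathcal T$ describe the base cells in $\R^d$.

Take a base cell in the cube on which $|\Delta|\ge2^{-J'}$. Over it, the roots of $P$ in $[0,1]$ form graphs $0=z_0<z_1(a)<\dots<z_r=1$. Each graph is a cell, so $z_j$ stays within $2^{-J'}$ of one polynomial $Z_j$ from the list. Between consecutive graphs, $\phi(q)$ is a single polynomial $Q_j(a,s)$. The polynomial
\[
\sum_{j=1}^r\int_{Z_{j-1}(a)}^{Z_j(a)}Q_j(a,s)\dd s
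\]
differs from $\int_0^1\phi(q)\dd s$ by at most $2^{1-J'}r\max_j\sup|Q_j|$, with the supremum over $[-1,1]^d\times[-1,2]$. Both $r$ and this supremum are bounded by $2^{J^{O(1)}}$ independently of $J'$. We can thus choose $J'$ so that the difference is at most $2^{-J-1}$.\qed
\end{proof}

\begin{theorem}\label{th:main}
For every $d$ there is a constant $c(d)$ such that, for all plants and targets of Section~\ref{sec:problem}, Algorithm~\ref{alg} makes at most $m^dN^{c(d)}$ steps. For fixed $d$ it therefore solves the interception problem in time polynomial in $L$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:alg}, it suffices to cover $\mathcal E$ by $m^dN^{O(1)}$ intervals that have separators with margin $\eps/8$.

Let $\pi(\alpha)$, $\alpha\in[-1,1]^{d-1}$, parametrize a facet of the cube $[-1,1]^d$ by its free coordinates. On $\Omega=[0,1]\times[-1,1]^{d-1}$ define
\[
H(t,\alpha)=F(t,\pi(\alpha))-(\ell+\eps/4)|\pi(\alpha)| .
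\]
If $t\in\mathcal E$, homogeneity gives $H(t,\alpha)\ge\eps/4$ for some facet and some $\alpha$. There are $2d$ facets, so we fix one and cover the corresponding times.

\emph{1. A piecewise polynomial model.} Apply Lemma~\ref{lem:taylor}. Then apply Lemma~\ref{lem:integral}, with $J=N^{O(1)}$, to each of the $m$ integrals separately and to $|\pi(\alpha)|$. Let $\mathcal T$ be the union of the resulting families together with $t$, $1-t$ and $1\pm\alpha_j$. It has $mN^{O(1)}$ members of degree $N^{O(1)}$. Apart from a set of measure less than $h^d/2$, the box $\Omega$ is a union of strict sign sets on each of which
\[
|H-W_\sigma|\le\eps/16
\]
for a polynomial $W_\sigma$. Its degree is $N^{O(1)}$, since adding polynomials does not raise the degree. Only these sign vectors $\sigma$ are used below.

Choose numbers $\theta_f>0$ so small that the compact sets
\[
Y_\sigma=\{\sigma_ff\ge\theta_f\text{ for all }f\in\mathcal T\}
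\]
cover $\Omega$ apart from a set of measure less than $h^d$. A polynomial image of $\R^d$ in $\R^{d+1}$ has measure zero. We can therefore also arrange that at most $d$ of the equalities $|f|=\theta_f$ hold at any point. Put
\[
X_\sigma=Y_\sigma\cap\{W_\sigma\ge\eps/16\},\qquad X=\bigcup_\sigma X_\sigma .
\]
On $X$ we have $H\ge0$. Conversely, let $H(t,\alpha)\ge\eps/4$. By~\eqref{eq:h}, $H\ge\eps/8$ on a cube of side $h$ that lies in $\Omega$ and contains $(t,\alpha)$. This cube meets some $Y_\sigma$, and hence meets $X$. So every time to be covered is within $h$ of the projection of $X$ to the $t$-axis.

\emph{2. Covering the projection by arcs.} Call $f$ tight at a point if $\sigma_ff=\theta_f$ there. For $\mathcal S\subset\mathcal T$, call $(\sigma,\mathcal S)$ \emph{active} if all members of $\mathcal S$ are tight at some common point of $Y_\sigma$. Then $|\mathcal S|\le d$. An active pair is determined by the sign vector of the polynomials $f\pm\theta_f$ at that point and a subset of its at most $d$ zeros. By~(A), there are $m^dN^{O(1)}$ active pairs.

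For each active pair apply~(B), with $t$ as the first coordinate, to the at most $d+1$ polynomials $W_\sigma-\eps/16$ and $\sigma_ff-\theta_f$, $f\in\mathcal S$. Keep the cells on which the first is nonnegative and the others vanish. In each such cell choose a continuous arc $(t,\alpha(t))$ over its projection to the $t$-axis. Take each successive coordinate on the graph or in the middle of the band. In an unbounded band, take it at distance one from the boundary, or equal to zero if there is no boundary. By~(B), a pair gives $N^{O(1)}$ arcs, each described by $N^{O(1)}$ polynomials of degree $N^{O(1)}$.

We claim that every nonempty slice of $X_\sigma$ at a time $t$ meets an arc of some pair $(\sigma,\mathcal S)$. Choose a point of the slice whose set $\mathcal S$ of tight polynomials is maximal under inclusion. Let $O$ be the slice at $t$ of the cell for $(\sigma,\mathcal S)$ that contains this point. The set $O\cap Y_\sigma$ is nonempty, closed in $O$, and contained in $X_\sigma$. By maximality, no polynomial outside $\mathcal S$ is tight at any of its points, so it is also open in $O$. Since $O$ is connected, $O\subset X_\sigma$, which proves the claim.

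For an arc of $(\sigma,\mathcal S)$, consider the set of times at which it lies in $Y_\sigma$. Take a boundary point of this set in the interior of the domain of the arc. It is a boundary point of $\{t:\sigma_ff(t,\alpha(t))\ge\theta_f\}$ for some $f\notin\mathcal S$, and $(\sigma,\mathcal S\cup\{f\})$ is active. For a given arc and a given $f$ there are $N^{O(1)}$ such points, by~(B). Each active pair has the form $(\sigma,\mathcal S\cup\{f\})$ in at most $d$ ways. Summing over all arcs, we cover the projection of $X$ by $m^dN^{O(1)}$ intervals, possibly degenerate, over each of which one arc stays in $X$.

\emph{3. From arcs to separators.} On such an interval $I$, the continuous unit vector $\hat p(t)=\pi(\alpha(t))/|\pi(\alpha(t))|$ satisfies $F(t,\hat p(t))\ge\ell+\eps/4$. By~(B), the graphs of its coordinates lie in the zero set of one nonzero polynomial $P(t,z)$ of degree $N^{O(1)}$. Lemma~\ref{lem:one} with $2^{-J}=h$ cuts $I$ into $N^{O(1)}$ parts.

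On a regular part, \eqref{eq:K} gives a polynomial map of degree at most $K$ within $h/(2d)$ of $\hat p$ in each coordinate. Divide it by $1+h/2$. The result has norm at most one and is within $h$ of $\hat p$ in each coordinate. By~\eqref{eq:h}, it is a separator with margin $\eps/8$. On a part of length at most $h$, one value of $\hat p$ is a constant separator with this margin. Finally, a limit point of $\hat p$ at an endpoint of $I$ is such a separator on the $h$-neighborhood of that endpoint. These intervals cover all times within $h$ of the projection of $X$.\qed
\end{proof}

The exponential dependence on $d$ disappears after a random perturbation of the target.

\begin{theorem}\label{th:random}
In the setting of Section~\ref{sec:problem}, let $|\dot y|+|\dot y_T|\le v$ for all admissible controls. Translate the target by a vector uniformly distributed in $[-\sigma,\sigma]^d$. The expected number of steps of Algorithm~\ref{alg} is
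\[
O\Big(1+\frac{vd}{\sigma}\log\Big(2+\frac\sigma\eps\Big)\Big),
\]
with an absolute constant.
\end{theorem}
\begin{proof}
Choose $\Gamma$ to cover all translations. The tests need only finitely many digits of the translation. We use $v$ only as a Lipschitz constant of $F(\cdot,p)$, $|p|\le1$, so we may assume $0<v\le V$.

Suppose a step other than the last starts at $t_j$, and put $\mu=g(t_j)-\ell\ge\eps/2$. A constant separator keeps margin $\eps/8$ for time $3\mu/(4v)$, and $h\le\mu/(4v)$. Hence $t_{j+1}-t_j\ge\mu/(2v)$. On $[t_j,t_j+\mu/(2v)]$ we have $\mu/2\le g-\ell\le3\mu/2$. The number of steps is therefore at most
\[
1+3v\int_{\{g-\ell\ge\eps/4\}}\frac{\dd t}{g(t)-\ell}.
\]
For fixed $t$, the value $g(t)$ is the distance from the random vector to a convex set. The part of a convex surface inside a cube has area at most that of the boundary of the cube. By the coarea formula, the density of $g(t)$ on $(0,\infty)$ is at most $d/\sigma$. Splitting at $g-\ell=\sigma$ bounds the expected integrand by $1/\sigma+(d/\sigma)\max\{0,\ln(4\sigma/\eps)\}$.\qed
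\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Target on a Circle}

Let the plant rest at the origin of the plane, and take $\ell=1$ and $y_T(t)=(1+2\eps)(\cos t,\sin t)$. The best universal estimator of~\cite{Buzikov} advances by $2\eps/(1+2\eps)$ per step. A constant normal separates for a time of at most $2\arccos(1/(1+2\eps))\le4\sqrt\eps$. Excluding interception on $[0,1]$ in these two ways takes of order $\eps^{-1}$ and at least $\eps^{-1/2}/4$ steps, respectively. A slightly contracted Taylor polynomial of $(\cos t,\sin t)$ is a separator with margin $\eps$ on all of $[0,1]$. Algorithm~\ref{alg} therefore finishes in one step.

\subsection{Integrators with an Oscillating Normal}

\begin{theorem}\label{th:lower}
Let $d\ge2$ and let $M\ge3$ be odd. There is an instance with $m=(d-1)M+1$ scalar inputs, $A=0$, a polynomial target and $N=O(d\log M)$ on which Algorithm~\ref{alg} makes at least $M^{d-1}/(2K+2)$ steps. Every cover of $[0,1]$ by intervals with separators has at least this many members.
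\end{theorem}
\begin{proof}
Let $i$ run over the integers with $|i|\le(M-1)/2$. For $|x|\le1/2$, define the zigzag $Z(x)=(-1)^i(Mx-i)$, where $i$ is nearest to $Mx$. It is $M$-Lipschitz and maps each of $M$ equal subintervals linearly onto $[-1/2,1/2]$. For $|x|,|\xi|\le1/2$,
\begin{equation}\label{eq:zigzag}
\begin{split}
S(x,\xi)&:=\sum_i|Mx-i-(-1)^i\xi|-\frac{M^2-1}4\\
&\phantom{:}=M^2x^2-Z(x)^2+|\xi-Z(x)| .
\end{split}
\end{equation}
Indeed, the term with the nearest index $i$ equals $|\xi-Z(x)|$. The expressions with smaller indices are nonnegative, and those with larger indices are nonpositive. The sizes of these two groups have the same parity, so $\xi$ cancels from the sum of their absolute values. That sum is $(M^2-1)/4+i^2+2i(Mx-i)$, which gives~\eqref{eq:zigzag}.

Put $k=d-1$ and $\xi_0=t-1/2$. Using the first line of~\eqref{eq:zigzag} as the definition of $S$ on $\R^2$, set, for $\xi\in\R^k$,
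\[
E(t,\xi)=\sum_{j=1}^k\frac{S(\xi_{j-1},\xi_j)}{M^{2j}}
+\frac1{M^{2k}}\Big(\int_0^1|\xi_k+\tfrac12-s|\dd s-\tfrac14\Big)-\xi_0^2 .
\]
On the cube $|\xi_j|\le1/2$ the expression in parentheses is $\xi_k^2$. With $Z_j=Z(\xi_{j-1})$, we obtain there
\begin{equation}\label{eq:E}
E=\sum_{j=1}^k\frac{|\xi_j-Z_j|+\xi_j^2-Z_j^2}{M^{2j}}\ge\sum_{j=1}^k\frac{(\xi_j-Z_j)^2}{M^{2j}},
\end{equation}
because $|\xi_j-Z_j|+|\xi_j+Z_j|\le1$.

Let $\delta=M^{-4k}/(16k)^2$, and let $e_0,\dots,e_k$ be the standard basis of $\R^d$. We construct an instance with
\[
F(t,(1,\xi))=\delta-t^2E(t,\xi).
\]
Each of the $kM$ weighted absolute values in the first sum of $E$ has the form $|c(t)\cdot(1,\xi)|$ with $c$ affine in $t$. For it, use a state with $\dot x=u$ and output column $tc(t)$. For the integral, use one more input and two states with $\dot x'=u$ and $\dot x''=tu$. Their output columns are $M^{-2k}t(e_k+e_0/2)$ and $-M^{-2k}e_0$. All states start at zero. The remaining terms of $\delta-t^2E$ form a polynomial in $t$, and $y_T$ is this polynomial times $e_0$. Take $\ell=0$ and $\eps=\delta/(2d)$.

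Let $\xi_j^*$ be the $j$th iterate of $Z$ at $\xi_0$, and put $p^*=(1,\xi^*)$. Then $F(t,p^*)=\delta$, so $g\ge\delta/d>\eps$ everywhere. The algorithm must therefore cover all of $[0,1]$ by separators, one per step.

Take $t\ge1/2$ with $\xi_k^*=\pm1/4$. Since $Z$ is $M$-Lipschitz and $|Z(\pm1/2)|=1/2$, the point $\xi^*$ is at least $M^{-k}/4$ from the boundary of the cube. If $\xi$ is in the cube and $F(t,(1,\xi))>0$, then~\eqref{eq:E} gives $|\xi_j-Z_j|\le2M^j\sqrt\delta$. By induction,
\[
|\xi_j-\xi_j^*|\le2jM^j\sqrt\delta\le M^{-k}/8 .
\]
The convex set $\{\xi:F(t,(1,\xi))>0\}$ contains $\xi^*$ and misses the boundary of the cube, so all its points satisfy this estimate.

Now let $F(t,p)>0$. If $p_0\le0$, the segment from $p$ to $p^*$ contains a point $p'$ with $p_0'=0$ and $F(t,p')>0$. Then $p'\ne0$ and $F(t,p^*+\lambda p')>0$ for all $\lambda>0$, which contradicts the estimate. Hence $p_0>0$, and $p_k$ has the sign of $\xi_k^*$.

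On $[1/2,1]$ there are $(M^k+1)/2$ successive times at which $\xi_k^*$ alternates between $1/4$ and $-1/4$. The last coordinate of a separator has degree at most $K$, so its interval contains at most $K+1$ of these times.\qed
\end{proof}

\subsection{A Rocket with Fixed Thrusters}

\begin{theorem}\label{th:hard}
If $d$ is part of the input, the interception problem is NP-hard. This holds for $\ell=0$, a plant $\ddot y=Bu+b_0$ with constant coefficients and scalar inputs, and a target in uniform rectilinear motion. If ETH holds, there is $c>0$ such that for no fixed $d\ge5$ can these instances be solved in time $O(L^{cd})$.
\end{theorem}
\begin{proof}
We reduce from the following question. Given integers $c_j(\alpha)$, $1\le j\le k$, $1\le\alpha\le M$, are there indices with $\sum_jc_j(\alpha_j)=0$?

Put $\kappa=1/(8M)$. Introduce $m=2kM$ variables $\lambda_{j\alpha\beta}\in[0,1]$, where $\beta\in\{0,2M\}$, and write $\langle f\rangle_j=\sum_{\alpha,\beta}\lambda_{j\alpha\beta}f(\alpha,\beta)$. For a real parameter $w$, consider the $d=2k+3$ equations
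\begin{equation}\label{eq:system}
\begin{gathered}
\langle1\rangle_j=1\quad(j\le k),\\
\langle\alpha+\kappa\beta\rangle_1=w,\qquad
\langle\alpha+\kappa\beta\rangle_{j+1}=\langle\beta\rangle_j\quad(j<k),\qquad
\langle\beta\rangle_k=0,\\
\sum_j\kappa^{2j-2}\langle\alpha^2+2\kappa\alpha\beta\rangle_j=w^2,\qquad
\sum_j\langle c_j(\alpha)\rangle_j=0 .
\end{gathered}
\end{equation}

Suppose that $\sum_jc_j(\alpha_j)=0$. Set $w_{k+1}=0$ and $w_j=\alpha_j+\kappa w_{j+1}\in[1,2M]$. In block $j$, take the probability distribution with $\alpha=\alpha_j$ and $\langle\beta\rangle_j=w_{j+1}$. Since $\alpha_j^2+2\kappa\alpha_jw_{j+1}=w_j^2-\kappa^2w_{j+1}^2$, this solves~\eqref{eq:system} with $w=w_1\ge1$.

Conversely, suppose that some $\lambda$ and $w$ satisfy~\eqref{eq:system} with errors at most $\delta\le1/2$. Let $\Theta=2kM\max\{1,\max|c_j(\alpha)|\}$. Normalize each block to a probability distribution; the errors become $\Theta^{O(1)}\delta$. By the second line of~\eqref{eq:system}, the sum
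\[
\sum_j\kappa^{2j-2}\big(\langle\alpha\rangle_j^2+2\kappa\langle\alpha\rangle_j\langle\beta\rangle_j\big)
\]
telescopes to $w^2$ with error $\Theta^{O(1)}\delta$. Subtract it from the equation for $w^2$. With two independent samples $(\alpha,\beta)$ and $(\alpha',\beta')$ from block $j$, we get
\[
\sum_j\kappa^{2j-2}\,\mathbb E_j\big[(\alpha-\alpha')^2+2\kappa(\alpha-\alpha')(\beta-\beta')\big]\le\Theta^{O(1)}\delta .
\]
The bracket vanishes if $\alpha=\alpha'$. Otherwise it is at least $1/2$, since $2\kappa|\beta-\beta'|\le1/2$. The most likely value $\alpha_j$ in block $j$ thus has probability at least $\mathbb P_j(\alpha=\alpha')\ge1-\Theta^{O(k)}\delta$. The last equation now gives $|\sum_jc_j(\alpha_j)|\le\Theta^{O(k)}\delta$. For a suitable $\delta=\Theta^{-O(k)}$, this integer must be zero.

Write~\eqref{eq:system} as $B\lambda=f+we_1+w^2e_2$, where $e_1$ and $e_2$ are distinct coordinate vectors. Take
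\[
\ddot y=2(B\lambda-f),\qquad y(0)=\dot y(0)=0,\qquad y_T(t)=te_1+e_2,
\]
with inputs $u_i=2\lambda_i-1\in[-1,1]$. Then $\mathcal R(t)=t^2(B[0,1]^m-f)$. For $t>0$, the value $g(t)/t^2$ is the least residual of~\eqref{eq:system} with $w=1/t$. If the required indices exist, then $T^*\le1$. If they do not, then $g(t)\ge t^2\delta$, and the $e_2$-coordinate also gives $g(t)\ge1-\Theta^{O(1)}t^2$. In that case $g\ge\eps$ on $[0,1]$ for some $\eps=\Theta^{-O(k)}$. An algorithm satisfying Definition~\ref{def:problem} returns a time in the first case and reports $T^*=+\infty$ in the second.

The case $M=2$ contains Subset Sum, which proves NP-hardness. Under ETH, the sparsification lemma~\cite{IPZ} and the standard reduction from 3-SAT show that Subset Sum with $n$ numbers of $O(n)$ bits needs time $2^{\Omega(n)}$. For fixed $d\ge5$, take $k=\lfloor(d-3)/2\rfloor\ge d/6$, adding a zero coordinate if necessary. Split the numbers into $k$ groups, list the subset sums of each group, and subtract the required total from the first list. Then $M=2^{\lceil n/k\rceil}$ and $L\le2^{n/k}n^{O(1)}$. Time $O(L^{cd})$ would solve Subset Sum in time $2^{6cn}n^{O(1)}$, which is impossible for a small absolute $c$.\qed
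\end{proof}

\section{Conclusion and Further Work}\label{sec:conclusion}

For linear plants with ball-constrained inputs and linearly generated targets, polynomial separators give an iteration that never misses the first interception. When the capture space has fixed dimension, its running time is polynomial in the length of the data, in $\Lambda$, and in the number of requested digits (Theorems~\ref{th:alg} and~\ref{th:main}). No formula for the reachable set is required, and tangential contacts are covered. The restriction on the dimension cannot be removed unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}).

Several questions remain. The worst-case exponent of $m$ in the number of steps lies between $d-1$ and $d$, and we have not determined it. The constant $c(d)$ comes from cylindrical decomposition and is probably far from optimal. The method has not been tested numerically, and an onboard implementation would need a faster convex solver than the ellipsoid method. State constraints and nonlinear plants are outside the scope of our proofs.

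\end{document}
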